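# Limits of Pathwise Contraction in Stochastic Adaptive Control: Chaos in a Scalar Linear Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lekang and Lamperski bounded the rate at which the law of a stochastic adaptive regulator converges. This paper shows that their result cannot be upgraded to contraction of trajectories that share the same noise, in any lower semicontinuous metric. The example is the simplest case of their controller: a scalar linear plant, unit noise, and one feedback gain reflected in an interval. Fix the proportion of the interval that consists of destabilizing gains. Suppose that this proportion exceeds one half, the interval is wide enough, and the adaptation gain is then small enough. We prove that the closed loop has a positive Lyapunov exponent, and that any two distinct trajectories almost surely stay apart for a positive fraction of time. In this regime, every simulation method that samples the noise on a uniform grid has a long-run pathwise error bounded below independently of the step size. If the proportion is below one half and the adaptation gain is small enough, trajectories synchronize exponentially fast.

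## I. Introduction

Lyapunov-based adaptation is a standard way to regulate an uncertain plant [2]. Lekang and Lamperski [1] study a stochastic version, in which the parameter estimate receives Brownian noise and is reflected in a convex set. Building on [3], they give Wasserstein contraction bounds for the law of the closed loop. One of their motivations is the choice of step sizes for simulation.

Their argument drives two copies of the system with different, mirrored noises. A stronger property is that two copies driven by the *same* noise approach each other. This is the kind of conclusion that contraction metrics yield for additive noise (see [4] for that theory). It would mean that the long-run response to a given disturbance does not depend on the initial state or estimate. It is natural to expect this for a linear plant, since each stabilizing gain gives a contracting system and reflection in a convex set never increases distances.

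Our main contribution is to show that the property fails for a scalar linear plant with one unknown parameter. For wide constraint intervals and slow adaptation we also locate the threshold. The loop synchronizes if the midpoint of the interval is a stabilizing gain, and is chaotic if the midpoint is destabilizing.

Bursting and chaos in *deterministic* adaptive loops are well documented [5]–[8]. They are typically caused by modeling error, disturbances, or leakage in the update law. For equations with additive noise, positive Lyapunov exponents have been proved for a degenerate double-well model [9], for weakly damped systems such as Lorenz 96 [10], and for the Hopf normal form [11]. The last of these is the closest in mechanism, being an instance of shear-induced chaos [12]. These results concern smooth invertible flows. Here the flow is not invertible, since each contact with the constraint erases one component of the derivative [14]. Synchronous couplings of reflected Brownian motion without drift are studied in [13]. We know of no earlier proof of a positive Lyapunov exponent for an adaptive controller driven by Brownian noise.

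Our proof writes the derivative of a return map as a product of Sturm–Liouville characteristic functions. It bounds them from below by spectral averaging, an idea borrowed from the theory of Anderson localization [15], [16].

Section II fixes notation, Section III states the main results, and Section IV applies them to contraction metrics and simulation. Section V concludes. The theorems are proved in the appendices.

## II. Notation

The Euclidean norm is $\|\cdot\|$ and $\mathbb I$ is the indicator function. $B$ and $W$ are independent standard Brownian motions. The letters $c,C,C_k$ denote positive constants that may change from line to line. They may depend on the parameter $a$ below, but not on $N$ or $\sigma$.

## III. Chaos in the Scalar Adaptive Regulator

### A. Problem Setup

In [1, Sec. IV], take a scalar plant with no nonlinear features, input coefficient $1$, reference model $A=-1$, and $G_x=G_\theta=1$. With plant state $y$ and input $-\theta y$, the closed loop is
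$$dy=(\bar A-\theta)y\,dt+dB,\qquad d\theta=Py^2\,dt+dW+d\psi^--d\psi^+ .$$
The nondecreasing processes $\psi^\pm$ act only at the endpoints of an interval $\mathcal K$ and keep $\theta$ in it. The adaptation gain $P=Q/2>0$ is chosen by the designer through the Lyapunov equation. Let
$$\mathcal K=[\bar A-aN,\ \bar A+N],\qquad a>0,\quad N\ge1 .$$
This interval has diameter $D=(1+a)N$ and contains the ideal gain $\bar A+1$. Thus the hypotheses of [1, Sec. IV] hold for every $P>0$. The midpoint of $\mathcal K$ is stabilizing if $a<1$ and destabilizing if $a>1$.

Set $\sigma=\sqrt P$, $x=\sigma y$ and $p=\theta-\bar A$. Then $z=(x,p)$ solves
$$dx=-px\,dt+\sigma\,dB,\qquad dp=x^2dt+dW+d\psi^--d\psi^+,\qquad p\in[-aN,N]. \tag{1}$$
The distance used in [1] becomes the Euclidean distance. Reflection in an interval is a Lipschitz map on paths [17], and $p$ is bounded. So (1) has a unique global solution for every continuous noise path, and it depends continuously on $(\sigma,z_0)$.

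### B. Background on Synchronous Coupling

Two solutions $z,z'$ of (1) are *synchronously coupled* if they are driven by the same $(B,W)$. Sensitivity to the initial plant state is measured by
$$J_t=\liminf_{h\to0}\frac{\|z_t(x_0+h,p_0)-z_t(x_0,p_0)\|}{|h|},$$
where both solutions use the same noise. By a positive Lyapunov exponent we mean almost sure exponential growth of $J_t$.

### C. Main Results

**Theorem 1.** *Fix $a>1$. There are $c>0$ and $N_0$ with the following property. For each $N\ge N_0$ there is $\epsilon=\epsilon(a,N)>0$ such that, whenever $0<\sigma\le\epsilon$:*

*(i) For every initial condition, almost surely*
$$\liminf_{t\to\infty}\frac1t\log J_t\ \ge\ c\,\frac{\log N}{N^2}.$$

*(ii) For every pair of distinct initial conditions, the synchronous coupling almost surely satisfies*
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb I(\|z_s-z_s'\|\ge\epsilon)\,ds\ \ge\ \epsilon .$$

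The threshold $a=1$ cannot be lowered.

**Theorem 2.** *Fix $0<a<1$ and $N\ge1$. For all sufficiently small $\sigma>0$ and every pair of initial conditions, the synchronous coupling almost surely satisfies*
$$\limsup_{t\to\infty}\frac1t\log\|z_t-z_t'\|\le-\frac{(1-a)N}{4}.$$

### D. Discussion

The following picture motivates the proof. When $\sigma=0$, the quantity $\log(1/|x|)$ is the height of a particle with velocity $p$. Adaptation acts as a soft floor, and a burst of the plant state is a bounce. If $a>1$, the mean velocity in free flight is negative, so bounces recur. A small change in height shifts the time of a bounce. The bounce then meets a slightly different piece of the noise, which changes the outgoing velocity. The next long flight turns this into a much larger change in height. The main difficulty is to show that cancellations and contacts with the constraint do not undo this gain.

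A wide interval is equivalent to weak parameter noise. If $dW$ is replaced by $G_\theta\,dW$ with $G_\theta>0$, then rescaling state and time gives (1) with parameters $NG_\theta^{-2/3}$ and $\sigma/G_\theta$. So any fixed interval with $a>1$ produces chaos when $G_\theta$, and then $P$, are small enough.

There is no conflict with convergence of laws, and our proofs do not use the theorems of [1].

## IV. Application to Contraction Metrics and Simulation

In this section $a,N,\sigma,\epsilon$ are as in Theorem 1. The first corollary covers every continuous metric, as well as the weighted metric of [1].

**Corollary 1.** *Let $\rho(z,z')\ge0$ be lower semicontinuous, and positive when $z\ne z'$. For distinct initial conditions, the synchronous coupling satisfies*
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\rho(z_s,z_s')\,ds>0 .$$

*Proof.* Second moments are bounded in time, by (5) below. By Theorem 1(ii) and Fatou's lemma, some compact set disjoint from the diagonal has time-averaged probability at least $\epsilon/2$ for all large $t$. On that set $\rho$ has a positive minimum. ∎

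The second corollary covers the projected Euler method used in [1].

**Corollary 2.** *Fix an initial condition and any step size $\eta>0$. Let $\hat z$ be any measurable process determined by the samples $(B_{k\eta},W_{k\eta})_{k\ge1}$. Then*
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb P(\|z_s-\hat z_s\|\ge\epsilon/2)\,ds\ge\epsilon/2 .$$

*Proof.* We first show that $(x_\eta,B_\eta,W_\eta)$ has a density. Put $\tilde W=W+\int x^2dt$. By Girsanov's theorem, the law of $(B,\tilde W)$ on $[0,\eta]$ is absolutely continuous with respect to Wiener measure, so we may work under the latter. Condition on $\tilde W$. This fixes $p$ and makes $x$ an affine function of $B$. Since $p\not\equiv0$, the pair $(x_\eta,B_\eta)$ is a nondegenerate Gaussian vector. Choose a nonzero Wiener integral of $B$ that is independent of this pair. Given all orthogonal Gaussian coordinates, $W_\eta=\tilde W_\eta-\int_0^\eta x^2dt$ is a nonconstant quadratic function of that integral. This proves the claim.

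Now resample the Brownian bridges on $[0,\eta]$, and let $z'$ be the resulting solution. By the claim, $z_\eta\ne z'_\eta$ almost surely. After time $\eta$ the two solutions are synchronously coupled. The samples are unchanged, so $(z,\hat z)$ and $(z',\hat z)$ have the same law. Hence
$$\mathbb P(\|z_s-z_s'\|\ge\epsilon)\le2\,\mathbb P(\|z_s-\hat z_s\|\ge\epsilon/2).$$
Apply Theorem 1(ii) and Fatou's lemma. ∎

## V. Conclusion

Under the hypotheses of [1], contraction of laws cannot be strengthened to contraction of trajectories. Likewise, no choice of step size guarantees pathwise accuracy uniformly in time, although accuracy in distribution is not excluded. We have not treated the case $a=1$, made $\epsilon(a,N)$ explicit, or proved an upper bound matching Theorem 1(i).

## Appendix I. Proof of Theorems 1 and 2

We reduce (1) to an iteration of independent random maps of the line, and then perturb from $\sigma=0$. Throughout, $0\le\sigma\le1$. The endpoints $-aN$ and $N$ are called *walls*. A *contact* is a time at which $p$ is at a wall.

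### The Return Map

For synchronously coupled solutions, $u=x-x'$ and $v=p-p'$ satisfy
$$\dot u=-p'u-xv,\qquad dv=(x+x')u\,dt+\text{reflection terms}. \tag{2}$$
The reflection terms never increase $|v|$. Since also $2\dot u=-(p+p')u-(x+x')v$, we have $d(2u^2+v^2)\le-2(p+p')u^2dt$. Therefore
$$\|z_t-z_t'\|\le\sqrt2\,e^{aN(t-s)}\|z_s-z_s'\|,\qquad s\le t. \tag{3}$$

Let $\beta$ be $N+W$ reflected in $[-aN,N]$. Let $\tau=\tau_1$ be its first return to $N$ after visiting $-aN$, and define $\tau_2,\tau_3,\dots$ by repetition. The intervals between these times are called *cycles*. The law of $\tau/N^2$ depends only on $a$ and has an exponential tail. Since the stationary law of $\beta$ is uniform,
$$\mathbb E\int_0^\tau\beta\,dt=\tfrac12(1-a)N\,\mathbb E\tau. \tag{4}$$

The drift of $p$ is nonnegative, so $p\ge\beta$ once $\beta$ has visited $-aN$. Thus *every* solution has $p_{\tau_k}=N$ for all $k\ge1$. If $p_0=N$, then $0\le p_t-\beta_t\le\int_0^tx^2ds$.

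Let $F(x_0)=x_\tau$ for the solution with $p_0=N$. Then $X_k=x_{\tau_k}$ obeys $X_{k+1}=F_k(X_k)$, where the $F_k$ are independent copies of $F$.

For $V=x^2+(N-p)^2$, Itô's formula gives
$$dV\le(2-2Nx^2)\,dt+2\sigma x\,dB-2(N-p)\,dW. \tag{5}$$
As $x^2\ge V-D^2$, the drift of $V^k$ is at most $-V^k+C_kN^{2k+1}$ for each integer $k\ge1$. Hence $\mathbb E[e^{c\tau/N^2}V_\tau^k]\le V_0^k+C_kN^{2k+3}$. The Cauchy–Schwarz inequality gives the first bound below, with $\vartheta=(\mathbb Ee^{-c\tau/N^2})^{1/2}<1$. The second follows from (5) and the Burkholder–Davis–Gundy inequality:
$$\mathbb E|F(x)|^k\le\vartheta|x|^k+C_kN^{k+2},\qquad \mathbb E\sup_{s\le t}|x_s|^k\le C_k(|x_0|+N+\sqrt t)^k. \tag{6}$$
In particular, every stationary law of $(X_k)$ has $k$th moment at most $C_kN^{k+2}$.

### Trajectories Do Not Merge

**Lemma 1.** *If $p_0=p_0'$ and $x_0\ne x_0'$, then for every $k\ge1$,*
$$\big(\mathbb E\big|\log|u_\tau/u_0|\big|^k\big)^{1/k}\le C_k(N+|x_0|+|x_0'|)^6 .$$
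*If $\sigma>0$ and $z_0\ne z_0'$, then $u_\tau\ne0$ almost surely.*

*Proof.* Let $\kappa$ be a small absolute constant. Let $X\ge\max\{D+1,|x_0|,|x_0'|\}$ and $r_*=\kappa X^{-2}$. Define
$$r_t=\min\{r_*,\ \max(N-p_t,N-p_t'),\ \max(p_t+aN,p_t'+aN)\},$$
$$\Phi_t=|u_t|+(|x_t|+\sigma r_t)\,r_t^2\,|v_t| .$$
We claim that, for an absolute constant $c_0\in(0,1)$,
$$\mathbb P\big(\Phi_t\ge c_0\Phi_0\text{ for all }t\le\kappa r_*^2\big)\ge c_0. \tag{7}$$

By symmetry assume $x_0\ge0$. Write $r=r_0$, $\omega=x_0+\sigma r$ and $I=\omega r^2|v_0|$. Require $|B|\le1$ on $[0,2r_*^2]$, so that $|x|,|x'|\le3X$ there. If $v$ vanishes at a time $t'$ in this interval, then (2) and Gronwall's inequality give $|u_t|\ge|u_{t'}|/2$ for the rest of the interval. This settles the case $r=0$.

For $r>0$, put $s=0$ if $|u_0|\ge I/10$, and $s=r^2$ otherwise. Impose three more conditions:

- $|B_t-t/r|\le\kappa r$ on $[0,2r^2]$.
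- $|W|\le\kappa r$ on $[0,s]$.
- If $r<r_*$, the increment of $W$ over $[s,s+\kappa r^2]$ is at least $3r$ in the direction of the wall that is within $r$ of both $p_0$ and $p'_0$.

By Brownian scaling, all the requirements hold with probability bounded below in terms of $\kappa$ alone. On $[0,2r^2]$, Gronwall's inequality gives, with absolute constants,
$$x_t=x_0+\sigma t/r+O(\kappa\omega),\qquad |u|\le C\Phi_0,\qquad |\dot u|\le C\Phi_0/r^2 .$$

Suppose $s=r^2$, so that $\Phi_0\le1.1I$. On $[0,s]$ both $p$ and $p'$ move by $O(\kappa r)$. Moreover $v_t=v_0(1+O(\kappa))$ there. If neither has a contact, this follows from (2). If one does, then it started within $O(\kappa r)$ of that wall while the other started at least $r$ away, so $|v_0|\ge r/2$. Consequently $\Phi\ge c\Phi_0$ on $[0,s]$, and
$$|u_s|\ge\Big|\int_0^s xv\,dt\Big|-|u_0|-O(\kappa I)\ge I/5 .$$

For either value of $s$ we thus have $|u_s|\ge\Phi_0/11$. Hence $|u|\ge\Phi_0/12$ on $[s,s+\kappa r^2]$. If $r=r_*$, this proves (7). Otherwise both $p$ and $p'$ touch the same wall during this last interval. So $v$ vanishes in it, and (7) follows as in the case $r=0$.

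Now let $\Phi_0>0$, and let $T_j$ be the first time that $\Phi=(c_0/2)^j\Phi_0$. As long as $|x|,|x'|\le X$, each gap $T_{j+1}-T_j$ is at least $\kappa r_*^2$ with conditional probability at least $c_0$. A binomial tail bound gives, for $j\ge CtX^4$,
$$\mathbb P(T_j\le\tau)\le e^{-cj}+\mathbb P(\tau>t)+\mathbb P\Big(\sup_{[0,t]}\max(|x|,|x'|)>X\Big).$$
Take $t=nN^2$, $X=n(D+1+|x_0|+|x_0'|)$ and $j=\lceil CtX^4\rceil$. By (6), the right side is at most $C_kn^{-k}$ for every $k$.

We always have $\Phi_\tau=|u_\tau|$, and $\Phi_0=|u_0|$ if $p_0=p_0'$. This bounds the lower tail of $\log|u_\tau/u_0|$, and (3) bounds the upper tail. If $\sigma>0$ and $z_0\ne z_0'$, then $\Phi_0>0$ for every $X$. Letting $n\to\infty$ gives the last assertion. ∎

### Linearization

The next lemma adapts the derivative formula of [14]. We include a proof because $\sigma$ must be allowed to vary.

**Lemma 2.** *Fix $\sigma,x_0,p_0$. Almost surely the following holds. Whenever $(\sigma^j,x_0^j,x_0'^j)\to(\sigma,x_0,x_0)$ with $x_0^j\ne x_0'^j$, and all solutions start from $p_0$, the quotient $(x^j_\tau-x'^j_\tau)/(x^j_0-x'^j_0)$ converges to $u_\tau$, where*
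$$\dot u=-pu-xv,\qquad v_t=\int_{t^-}^t2xu\,ds,\qquad u_0=1. \tag{8}$$
*Here $t^-$ is the last contact in $[0,t]$, or $0$ if there is none.*

*Proof.* By Girsanov's theorem, $p$ inherits two almost sure properties of reflected Brownian motion. Its contacts have Lebesgue measure zero, and the reflection term is nonconstant in every neighborhood of a contact.

Let $(u^j,v^j)$ be the differences divided by $x_0^j-x_0'^j$. By (2) and (3), they are bounded on $[0,\tau]$ and the $u^j$ are uniformly Lipschitz. Pass to a subsequence along which $u^j\to u$ uniformly.

Fix a time $t$ that is not a contact, and a small $h>0$. Both approximating solutions converge uniformly, and hence so do their reflection terms. If $t^-$ is a contact, then for large $j$ both solutions touch that wall within time $h$ of $t^-$, so $v^j$ vanishes in this window. Otherwise $t^-=0$ and $v_0^j=0$. Neither solution has a contact in $[t^-+h,t]$. Hence
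$$v_t^j=\int_{t^-}^t(x^j+x'^j)u^j\,ds+O(h).$$
So $u$ solves (8), whose solution is unique by Gronwall's inequality. ∎

Define
$$\chi_\sigma(x,x')=\mathbb E\log\frac{|F(x)-F(x')|}{|x-x'|},\qquad \chi_\sigma(x,x)=\mathbb E\log|F'(x)| .$$
By Fatou's lemma, the bound of Lemma 1 also holds for the derivative in Lemma 2. The two lemmas then show that $\chi_\sigma(x,x')$ is jointly continuous on $[0,1]\times\mathbb R^2$ and grows at most polynomially. By (4) and (8),
$$\chi_0(0,0)=\tfrac12(a-1)N\,\mathbb E\tau. \tag{9}$$
The central estimate is the following. It is proved in Appendix II.

**Proposition 1.** *Let $a>1$ and $\sigma=0$, and let $N$ be large enough in terms of $a$. Every stationary law $\nu$ of $(X_k)$ on $(0,\infty)$ satisfies $\int\chi_0(x,x)\,d\nu\ge c\log N$.*

### Completing the Proofs

Let $\mathcal S_\sigma$ be the set of stationary laws of the pair $(X_k,X_k')$. By (6) and continuous dependence, the set $\{(\sigma,\Gamma):\sigma\in[0,1],\ \Gamma\in\mathcal S_\sigma\}$ is weakly compact, and $\int\chi_\sigma\,d\Gamma$ is continuous on it.

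Let $\Gamma_n$ be the empirical law of the first $n$ pairs. We use the strong law for martingales with $L^2$-bounded increments three times. Together with (6), it shows that each moment of $\Gamma_n$ is almost surely bounded in $n$. Applied to a countable determining family of bounded continuous functions, it shows that every limit point of $\Gamma_n$ lies in $\mathcal S_\sigma$, as in [18]. Together with Lemma 1, it gives, for $\sigma>0$ and $z_0\ne z_0'$,
$$\frac1n\log|X_{n+1}-X'_{n+1}|=\int\chi_\sigma\,d\Gamma_n+o(1)\quad\text{almost surely}. \tag{10}$$
By the chain rule, (10) also holds for $\partial X_{n+1}/\partial x_0$ in place of the difference, with $\Gamma_n$ the empirical law of the pairs $(X_k,X_k)$.

*Proof of Theorem 1.* For $\sigma=0$ the map $F$ is odd and preserves signs. Proposition 1 and (9) therefore give $\int\chi_0\,d\Gamma\ge c\log N$ for every $\Gamma\in\mathcal S_0$ carried by the diagonal. By compactness there is $\epsilon_1>0$ such that, for $\sigma\le\epsilon_1$ and $\Gamma\in\mathcal S_\sigma$,
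$$\int\min(|x-x'|,1)\,d\Gamma\le\epsilon_1\quad\Longrightarrow\quad\int\chi_\sigma\,d\Gamma\ge\frac c2\log N. \tag{11}$$
For $t\in[\tau_n,\tau_{n+1}]$, (3) gives $J_t\ge2^{-1/2}e^{-aN(\tau_{n+1}-\tau_n)}|\partial X_{n+1}/\partial x_0|$. Since $\tau_n/n\to\mathbb E\tau=CN^2$, part (i) follows.

For part (ii), the left side of (10) has nonpositive limit superior, by the moment bounds. So no limit point of $\Gamma_n$ satisfies the premise of (11). Hence $|X_k-X'_k|\ge\epsilon_1/2$ for a set of $k$ of lower density at least $\epsilon_1/2$. Choose $h\in(0,1)$ with $\mathbb P(\tau<h)\le\epsilon_1/4$. Those $k$ for which also $\tau_k-\tau_{k-1}\ge h$ have lower density at least $\epsilon_1/4$. For them, (3) gives $\|z_t-z_t'\|\ge e^{-aN}\epsilon_1/3$ on $[\tau_k-h,\tau_k]$. This proves (ii). ∎

*Proof of Theorem 2.* For $\sigma=0$ we have $|F(x)|\le|x|\exp(-\int_0^\tau\beta\,dt)$. By (4), $X_k\to0$ almost surely, so $\mathcal S_0=\{\delta_{(0,0)}\}$. By compactness and (9), $\int\chi_\sigma\,d\Gamma\le-(1-a)N\,\mathbb E\tau/4$ for all small $\sigma$ and all $\Gamma\in\mathcal S_\sigma$. Now use (10) and (3). ∎

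## Appendix II. Proof of Proposition 1

Let $\sigma=0$, $p_0=N$ and $x_0\sim\nu$. Fix $\gamma\in(0,1/20]$, to be chosen at the end, and take $N$ large in terms of $a$ and $\gamma$. All estimates are uniform in $\nu$. Set
$$L=\log N,\quad T=N^2L^2,\quad x_*=N^{-4},\quad \delta=N^{-3/2-\gamma},\quad R=\sqrt{x^2+p^2}.$$
A probability is *negligible* if it is $O(N^{-k})$ for every $k$.

### A Product Formula

An *excursion* $e$ is a component of the complement of the contact set. Write $\ell_e$ for its length and $m_e=\int_ex^2dt$ for its mass. When studying one excursion we shift it to $(0,\ell)$. Let $\xi$ and $\zeta$ solve $\ddot\varphi=-2x^2\varphi$ with
$$\xi(0)=1,\quad\dot\xi(0)=0,\qquad\zeta(\ell)=0,\quad\dot\zeta(\ell)=-1 .$$
Their Wronskian is $M_e:=\xi(\ell)=-\dot\zeta(0)$. The integral equation for $\xi$ shows that
$$e^{-4\ell_em_e}\le M_e\le1\qquad\text{if }\ell_em_e\le1/8. \tag{12}$$

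By (8), $\varphi=ux_0/x$ satisfies $\dot\varphi_t=-2\int_{t^-}^tx^2\varphi\,ds$. Therefore
$$F'(x_0)=\frac{x_\tau}{x_0}\,M,\qquad M=\prod_{e\subset[0,\tau]}M_e .$$
To justify the infinite product, replace $x^2$ by zero outside finitely many excursions and pass to the limit with Gronwall's inequality.

The variable $\log(x_\tau/x_0)=-\int_0^\tau p\,dt$ is integrable, and it is a difference of two identically distributed variables. Hence
$$\mathbb E\int_0^\tau p\,dt=0. \tag{13}$$
It remains to prove that $\mathbb E\log|M|\ge c\log N$. Lemma 1 and (6) already give $\mathbb E(\log|M|)^2\le N^C$.

### Pathwise Estimates

Outside an event of negligible probability, $\tau\le T/2$ and
$$|Z_t-Z_s|\le L\big(\sqrt{t-s}+1/N\big),\qquad 0\le s\le t\le T, \tag{14}$$
for each of the martingales $Z=W$, $D^{-1}\int p\,dW$ and $\int\max(R,1)^{-1}dW$. This follows from the exponential martingale inequality on a grid of mesh $N^{-2}$.

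We may also assume $x_0\le e^{-N/3}$. Indeed, (6) gives $\sup_{[0,T]}x\le N^3$ up to a negligible probability, and (14) gives $p\ge\beta\ge N/2$ on $[\tau-1,\tau]$. So $x_\tau\le e^{-N/3}$, and $x_\tau$ has law $\nu$.

Call $t$ *active* if $x_t>x_*$. The following bounds hold on $[0,T]$ for any solution that has $0<x_0\le1$ and satisfies (14). First, (5) gives
$$\sup x^2\le CN^2L^2,\qquad\int_0^Tx^2dt\le CNL^2. \tag{15}$$
Between contacts, Itô's formula gives
$$d(R^2)=2p\,dW+dt,\qquad d\,\mathrm{arsinh}(p/x)=\Big(R-\frac{p}{2R^3}\Big)dt+\frac{dW}R .$$
At active times $|\mathrm{arsinh}(p/x)|\le CL$. So an interval $(s,t)$ without contacts satisfies
$$|R_t^2-R_s^2|\le CL\big(N\sqrt{t-s}+1\big), \tag{16}$$
$$t-s\le CL/r\quad\text{if it is active and }R\ge r\ge N^{1/2}\text{ on it}. \tag{17}$$

Call an excursion *deep* if $p$ enters $[-N/2,N/2]$ during it. A fall of $p$ forces an equally large fall of $W$ on a subinterval. Every deep excursion contains a fall of $N/2$, except possibly those that cross from the lower wall to the upper wall. These alternate with crossings in the other direction. So the number of deep excursions is at most one plus twice the maximal number of disjoint falls of $W$ by $N/2$. By (14), there are at most $L^C$ such falls in $[0,T]$. By Brownian scaling and the exponential tail of $\tau/N^2$, the number $n$ of deep excursions in $[0,\tau]$ satisfies $\mathbb En\le C$.

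On a run of excursions that are not deep, $p$ has constant sign and $|p|>N/2$. So $x$ is monotone there, and by (15) the active times form one interval of length at most $CL/N$. At most one excursion of the run is partly active. Wholly inactive excursions have $\sum\ell_em_e\le x_*^2T^2=o(1)$. With (15), this gives
$$\sum_{e\subset[0,T]}\min(1,\ell_em_e)\le L^C. \tag{18}$$

### Spectral Averaging

Given $\lambda\in[2,3]$, put $d\mu=(2/\lambda)x^2dt$. Norms and inner products of functions are taken in $L^2(\mu)$ on the excursion.

For $b\in(0,\ell]$, let $\bar t$ be the median of $\mu$ on $[0,b]$. Let $t_1$ be the largest $t\le\bar t$ with $\int_0^t(t-s)\,d\mu(s)\le1/8$. Let $t_2$ be the smallest $t\ge\bar t$ with $\int_t^b(s-t)\,d\mu(s)\le1/8$. Define
$$f(t)=\mathbb I(t\le t_1),\qquad g(t)=(b-t)\,\mathbb I(t_2\le t\le b).$$
By construction,
$$\mu[0,t_1],\ \mu[t_2,b]\ \ge\ \min\{\mu[0,b]/2,\ 1/(8b)\}. \tag{19}$$

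The equation $\xi(t)=1-\lambda\int_0^t(t-s)\xi\,d\mu$ gives $\xi\ge1/2$ on $[0,t_1]$. Suppose $\zeta(b)\dot\zeta(b)\le0$. Then the tangent line to $\zeta$ at $b$ keeps its sign and grows in modulus as $t$ decreases. The same argument, run backward, shows that the ratio of $\zeta$ to this line is at least $1/2$ on $[t_2,b)$. In that case
$$|\langle f,\xi\rangle\langle g,\zeta\rangle|\ge\tfrac14|\dot\zeta(b)|\,\|f\|^2\|g\|^2. \tag{20}$$

**Lemma 3.** *On an enlarged probability space there is a random $\lambda\in[2,3]$ with the following property. For each $Y\ge1$, outside an event whose probability is at most $L^C/Y$ plus a negligible term,*
$$|M_e|\ge\frac{\delta}{4Y}\,|\dot\zeta(b)|\,\|f\|\,\|g\| \tag{21}$$
*for every $e\subset[0,\tau]$ with $\ell_em_e>1/8$ and every positive $b\in\{\ell,\ell-1\}$ with $\zeta(b)\dot\zeta(b)\le0$.*

*Proof.* By stationarity we may run two cycles and prove the statement for the second.

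*Step 1: a density bound.* Let $S$ be the first time that $p=N/2$, and put $q=\log x_S=\log x_0-\int_0^Sp\,dt$. If $x_0\le e^{-N/3}$, then $\int_0^Sx^2dt\le1$, so $S<\tau_1$. Also $\int_0^Sx^4dt\le e^{-N}$. By Girsanov's theorem and Pinsker's inequality, the law of $\int_0^Sp\,dt$ given $x_0$ is then within $e^{-N/2}$ in total variation of the law of $N^3\Sigma$. Here $\Sigma$ is the integral of $1-|W|$ up to the time $|W|$ reaches $1/2$.

The variable $\Sigma$ has a bounded density, by a classical argument [19]. We have $\mathbb Ee^{-s\Sigma}=1/w_s(1/2)$, where $w_s''(r)=2s(1-r)w_s(r)$, $w_s(0)=1$ and $w_s'(0)=0$. The function $s\mapsto w_s(1/2)$ is entire of order at most $1/2$ and has only negative zeros. By Hadamard's theorem it equals $\prod_j(1+s/s_j)$ with $s_j>0$. So $\Sigma$ is a sum of independent exponential variables.

Thus, up to a negligible error in total variation, $q$ is nonpositive and has density at most $CN^{-3}$.

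*Step 2: freezing the path of $p$.* Restart time at $S$. Let $\mathbb P_q$ be the law of $p$ on $[0,T]$ given $q$. This interval covers the second cycle, up to a negligible probability. We have $x_t=\exp(q-\int_0^tp\,ds)$.

Divide $(-\infty,0]$ into cells $(\hat q,\hat q+\delta]$, and set $\lambda=2e^{2(q-\hat q)}$. Then $\mu$, the excursions, and the functions $f,g$ depend only on the cell and the path of $p$. Under $\mathbb P_q$,
$$\log\frac{d\mathbb P_{\hat q}}{d\mathbb P_q}=\Big(\frac2\lambda-1\Big)\int_0^Tx^2dW-\frac12\Big(\frac2\lambda-1\Big)^2\int_0^Tx^4dt .$$
By (15), the quadratic variation of the first term is at most $N^{-2\gamma}L^C$, up to a negligible probability. The exponential martingale inequality then gives, for every set $\mathcal E$ of paths,
$$\mathbb P_q(\mathcal E)\le2\,\mathbb P_{\hat q}(\mathcal E)+\text{negligible}, \tag{22}$$
uniformly in $\mathcal E$ and $q\le0$.

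*Step 3: averaging over a cell.* Fix the cell, the path, an excursion and $b$. Let $\mathcal H$ be the self-adjoint operator $\varphi\mapsto-\ddot\varphi/(d\mu/dt)$ on $L^2(\mu)$, with $\dot\varphi(0)=\varphi(\ell)=0$. Let $(\lambda_j,\varphi_j)$ be its eigenvalues and orthonormal eigenfunctions. They do not depend on the position of $q$ in the cell. The Green function formula gives
$$\frac{\langle f,\xi\rangle\langle g,\zeta\rangle}{M_e}=\langle f,(\mathcal H-\lambda)^{-1}g\rangle=\sum_j\frac{\langle f,\varphi_j\rangle\langle g,\varphi_j\rangle}{\lambda_j-\lambda}.$$

Boole's identity (see [16]) states that for summable $w_j\ge0$ and $t>0$, the set $\{\lambda:|\sum_jw_j/(\lambda_j-\lambda)|>t\}$ has Lebesgue measure $2\sum_jw_j/t$. For signed weights the measure is therefore at most $4\sum_j|w_j|/t$. Here $\sum_j|w_j|\le\|f\|\|g\|$. So the displayed quantity has modulus at most $Y\|f\|\|g\|/\delta$, except for a set of $q$ of measure at most $\delta/Y$. Outside that set, (20) gives (21).

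By (18), we may discard the paths that have more than $L^C$ excursions with $\ell_e\mu(e)>1/16$. These excursions include all those with $\ell_em_e>1/8$. There are none if $q<-2aNT$, so at most $CNT/\delta$ cells matter. By Step 1, (22) and Fubini's theorem, the failure probability is at most
$$CN^{-3}\cdot\frac{NT}{\delta}\cdot\frac{L^C\delta}{Y}$$
plus a negligible term. ∎

Apply the lemma with $Y=e^{L^2}$ and $b=\ell$. If $\ell_em_e>1/8$, both masses in (19) are at least $1/(32T)$. The density of $\mu$ is at most $N^3$, so $\|f\|\|g\|\ge N^{-C}$. Together with (12) and (18), this gives
$$\log|M|\ge-L^C\quad\text{outside an event of negligible probability}. \tag{23}$$
So any event of probability $N^{-c\gamma}$ can lower $\mathbb E\log|M|$ by only $o(1)$.

### Excluding Exceptional Bursts

A *burst* is a maximal interval of active times. If it starts at $t_0$, its *speed* is $U=-p_{t_0}\ge0$.

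**Lemma 4.** *With probability at least $1-N^{-c\gamma}$, the following hold on $[0,\tau]$.*

*(a) No burst has speed within $N^{1-\gamma}$ of $N$ or of $aN$.*

*(b) If an excursion starts with $x<x_*$, then its first burst, if any, has speed at least $N^{1-\gamma}$.*

*(c) For each burst with $U>N$, $W$ reaches $W_{t_0}+N^{-1/3}$ during $[t_0,t_0+N^{-1/2}]$.*

*Proof.* Each part uses a sequence of stopping times. On (14), at most $L^C$ of them occur, by the counts of falls and deep excursions above. So it suffices to treat one stopping time.

(a) Put $H=N^{3-\gamma}$. Consider the times $S$ at which $\log(x_*/x)=H$ and $p\le-N/2$. By (14), a burst with $U\ge3N/4$ is preceded by a time $cN^2/L^2$ during which $p\le-N/2$. So it is the first burst after one such $S$, and $t_0-S\le2N^{2-\gamma}$.

On $[S,t_0]$, $p$ is within $o(1)$ of the driftless reflected motion $\beta'$ started from $p_S$, and $|p-p_S|\le CLN^{1-\gamma/2}$. Since $\int_S^{t_0}|p|\,dt=H$, the time $t_0$ is within $CLN^{2-3\gamma/2}$ of $t^*=S+H/|p_S|$. Thus
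$$|p_{t_0}-\beta'_{t^*}|\le L^CN^{1-3\gamma/4}.$$
Given the past at $S$, the variable $\beta'_{t^*}$ has density at most $CN^{-1+\gamma/2}$. The failure probability is therefore at most $L^CN^{-\gamma/4}$.

(b) There is nothing to prove if $x$ reaches $x_*$ before $p$ enters $[-N/2,N/2]$. Otherwise start at that entrance time. Until $x$ reaches $x_*$, put $h=\log(x_*/x)$ and $\Xi=\max(|p|,h^{1/3})$. Then $\dot h=p$, and initially $\Xi\ge N/2$.

Suppose $\Xi=r\in[1,N/10]$. Consider the path that is constant for time $r^2/2$, falls linearly by $2r$ in time $r^2/20$, and is then constant for time $3r^2$. With probability at least $c$, the increments of $W$ stay within $r/100$ of this path. On that event $h$ reaches zero while $\Xi>r/3$. Indeed, if initially $p\le-r/2$, then $p<-r/3$ throughout. Otherwise $h=r^3$ or $p=r$ initially. Then $\Xi>r/2$ in the first stage, and $h\ge r^3/3$ in the second. In all cases the third stage has $p\le-0.9r$ and starts with $h\le2r^3$.

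Apply this at the successive levels $r=3^{-j}N/10$. The probability that $\Xi$ falls to $N^{1-\gamma}$ by the time $h$ vanishes is at most $CN^{-c\gamma}$.

(c) By the reflection principle, each failure has probability at most $CN^{-1/12}$. ∎

### The Multipliers on a Typical Cycle

Assume now the pathwise estimates, the conclusions of Lemma 4, and (21) with $Y=N^\gamma$. Call this the *typical event*. Its probability is at least $1-N^{-c\gamma}$. Call a burst *elastic* if $U\le N-N^{1-\gamma}$. Every other burst has $N+N^{1-\gamma}\le U\le aN-N^{1-\gamma}$, and is called *inelastic*.

*Elastic bursts.* During an elastic burst $R\le N-\frac12N^{1-\gamma}$. Otherwise $R$ would climb to this level from $N-\frac34N^{1-\gamma}$ within time $CL/N$, by (17), which contradicts (16). A contact requires $R\ge N$. So by (16), there is no contact during the burst or for a time $N^{2-3\gamma}$ after it.

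If also $U\ge N^{1-\gamma}$, then (16) and (17) show that the burst lasts at most $CLN^{\gamma-1}$ and ends with $p=(1+o(1))U$. By (1) and (14), its mass $\int x^2dt$ is at least $U$.

*Inelastic bursts.* For one unit of time after $t_0$ the lower wall is out of reach, and $R>N+1$ until the first contact. A burst can end only when $p\ge0$ and $x=x_*$, which forces $R<N+1$. So by (17), $p$ reaches $N$ during the burst, at a time $t'\le t_0+CL/N$. Then $p\ge N/2$ for a unit of time, so the burst ends by $t_0+CL/N$.

Let $t''$ be the hitting time in Lemma 4(c). By (14) it comes after the end of the burst. Since $W_{t''}$ is the maximum of $W$ on $[t_0,t'']$, we have $p_{t''}=N$. Call the excursions in $[t',t'']$ *sliding*.

A sliding excursion that starts with $x^2\ge N$ has length at most $N^{-3/2}$. Over that time the drift adds at least $N^{-1/2}/2$ to $p$, while the noise is at most $2LN^{-3/4}$. The other sliding excursions of this burst have total mass at most $1$ and lengths at most $N^{-1/2}$. There are at most $L^C$ inelastic bursts. By (15), the sliding and wholly inactive excursions together have $\sum\ell_em_e=o(1)$. By (12), they contribute at least $-1$ to $\log|M|$.

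Every remaining excursion starts with $x<x_*$ and contains the start of a burst. It is therefore deep, and there are at most $n$ of them.

*The end of an excursion.* Suppose an inelastic burst starts at $t_0\in(0,\ell)$. It ends the excursion, so $\ell-t_0\le CL/N$, and (1) gives $\int_{t_0}^\ell x^2dt\le CN$. Apply Gronwall's inequality to $|\dot\zeta|+NL^{-1/2}|\zeta|$. It shows that on $[t_0,\ell]$ the quantities $|\dot\zeta|$, $N|\zeta|$ and $\int|\ddot\zeta|\,dt$ are at most $e^{C\sqrt L}$. A direct calculation gives the pathwise identity
$$d(p\dot\zeta-x^2\zeta)=\dot\zeta\,dW .$$
The integral of the right side over $[t_0,\ell]$ is $o(1)$, by integration by parts and (14). Since $p\dot\zeta-x^2\zeta=-N$ at $\ell$,
$$\dot\zeta(t_0)=N/U+o(1),\qquad\zeta(t_0)=o(1). \tag{24}$$
On the preceding inactive interval $\dot\zeta$ changes by $O(x_*^2T^2)=o(1)$. So if this is the only burst in the excursion, then $|M_e|=|\dot\zeta(0)|\ge1/(2a)$.

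*Excursions with an elastic burst.* Take $b=\ell-1$. Either $[b,\ell]$ is inactive, or $[b,t_0]$ is inactive and (24) applies. In both cases $\zeta(b)\dot\zeta(b)<0$ and $|\dot\zeta(b)|\ge1/(2a)$. The first burst is elastic with $U\ge N^{1-\gamma}$. Hence $\ell_em_e>1/8$, and (21) applies.

If $t_1$ is the median or lies beyond the first burst, then $\mu[0,t_1]\ge U/3$. Otherwise
$$\tfrac18=\int_0^{t_1}(t_1-s)\,d\mu(s)\le o(1)+CLN^{\gamma-1}\mu[0,t_1].$$
In either case $\|f\|^2\ge cN^{1-\gamma}/L$.

By (19), $\mu[t_2,b]\ge1/(8T)$, while the inactive times carry mass at most $x_*^2T=o(1/T)$. Every active $t\le b$ lies in an elastic burst, so $b-t\ge N^{2-3\gamma}/2$. Therefore
$$\|g\|^2\ge cN^{4-6\gamma}\mu[t_2,b]\ge cN^{2-6\gamma}/L^2 .$$
Now (21) gives $|M_e|\ge N^{-11\gamma/2}/L^C\ge N^{-6\gamma}$, however many bursts the excursion contains.

Suppose finally that the excursion contains exactly one burst, and that it is elastic. The argument for $\|f\|$, reversed in time, gives $\mu[t_2,b]\ge cN^{1-\gamma}/L$. Then (21) improves to
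$$|M_e|\ge N^{3/2-6\gamma}/L^C\ge N .$$
Let $\mathcal G$ be the event that the cycle contains such an excursion. We have shown that, on the typical event,
$$\log|M|\ge\big(\mathbb I(\mathcal G)-6\gamma n\big)\log N-1. \tag{25}$$

### Expansion Has Positive Probability

Let $K$ be a large constant. If $x_0<e^{-KN^3}$ and $\tau\le KN^2/(2a)$, then $x\le e^{-KN^3/2}$ on the cycle, so $p\le\beta+1$. For such $x_0$, (4) and $a>1$ give
$$\mathbb E\Big[\int_0^\tau p\,dt\,\Big|\,x_0\Big]\le\Big(\frac{(1-a)N}2+1\Big)\mathbb E\tau+D\,\mathbb E\Big[\tau\,\mathbb I\Big(\tau>\frac{KN^2}{2a}\Big)\Big]\le-cN^3,$$
once $K$ and $N$ are large in terms of $a$. For every $x_0$ the left side is at most $CN^3$. So (13) forces $\mathbb P(x_0\ge e^{-KN^3})\ge c$.

Let $e^{-KN^3}\le x_0<x_*$. Let $w$ fall linearly from $0$ to $-3/2$ on $[0,1]$, stay constant until time $3K+5$, and then rise linearly by $1$ in unit time. With a positive probability that depends only on $K$, the path $W_{N^2t}/N$ stays within $1/100$ of $w(t)$ for $t\le3K+6$. The cycle does not end during this period, because $\beta$ does not reach $-aN$.

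Intersect this event with the typical event. No burst starts before time $N^2$, because $\int_0^tp\,ds>0$ until then. At time $N^2$ we have $\log(x_*/x)\le(K+1)N^3$. From then on $p/N\in[-0.53,-0.47]$ until a burst starts, which happens before time $(3K+4)N^2$. This burst is elastic. After it $p\ge0.4N$, so $x$ decreases until the final rise of $W$ carries $p$ to the upper wall. Thus $\mathcal G$ occurs.

So $\mathcal G$ and the typical event hold together with probability at least $c_1-o(1)$, where $c_1>0$ depends only on $a$. Since $\mathbb En\le C$, we can choose $\gamma$, depending only on $a$, so that $6\gamma\,\mathbb En\le c_1/2$.

Use (25) on the typical event and (23) off it. On the remaining event of negligible probability, use $\mathbb E(\log|M|)^2\le N^C$ and the Cauchy–Schwarz inequality. This yields
$$\mathbb E\log|M|\ge\Big(\frac{c_1}2-o(1)\Big)\log N-1-L^CN^{-c\gamma}-o(1)\ge\frac{c_1}4\log N$$
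for all large $N$. ∎
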